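# The Topological Mu-Calculus: a transfer theorem for completeness and decidability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baltag, Bezhanishvili and Fernández-Duque proved completeness and the finite model property (FMP) for the $\mu$-variants of canonical cofinal subframe logics over $\mathsf{wK4}$. We prove a transfer theorem for the larger class of *prunable* logics, whose algebras are closed under deleting scattered nowhere dense elements. If a prunable logic is sound and complete for a class of frames or spaces, then so is its $\mu$-variant, and decidability transfers as well. All cofinal subframe logics over $\mathsf{wK4}$, canonical or not, are prunable, and so are **all** normal extensions of $\mathsf{S4}$. Over $\mathsf{S4}$, adding fixed points is moreover an isomorphism of lattices of logics. Over $\mathsf{K4}$, unrestricted transfer fails, even for logics with the FMP. Over $\mathsf{wK4T_0}$, every failure of completeness is witnessed by a formula whose only fixed point is a single perfect core.

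## I. Introduction

The modal $\mu$-calculus is axiomatized by adding one axiom and one rule to basic modal logic [16], [23]. The same addition turns any normal modal logic $\Lambda$ into a system $\mu\text{-}\Lambda$. Which completeness theorems for $\Lambda$ survive this step?

The question matters in topological semantics, where $\Diamond$ is read as closure or as Cantor derivative [20]. The basic logics for these readings are $\mathsf{S4}$ and $\mathsf{wK4}=\mathsf K+(\Diamond\Diamond p\Rightarrow p\vee\Diamond p)$, respectively [8]. Particular classes of spaces give rise to many extensions.

Fernández-Duque [9] and Goldblatt and Hodkinson [13], [14] axiomatized the tangle operators over several of these logics, and [13] also treats $\mu\text{-}\mathsf{S4}$. The most general result we know is that of Baltag, Bezhanishvili and Fernández-Duque [1]. If $\Lambda\supseteq\mathsf{wK4}$ is a *canonical cofinal subframe* logic, then $\mu\text{-}\Lambda$ and its natural fragments are complete for finite $\Lambda$-frames.

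We remove canonicity from this theorem, and over $\mathsf{S4}$ we replace both assumptions by the completeness of $\Lambda$ itself. We also strengthen the conclusion: $\mu\text{-}\Lambda$ is complete for *every* class of frames or spaces whose modal logic is $\Lambda$. The proof translates $\mu$-formulas into basic modal formulas by changing the valuation, and does not use the completeness theorems of [1] or [23].

**The structure of this paper.** Section II introduces derivative algebras and prunable logics, and Section III states the results. Section IV gives the counterexamples over $\mathsf{K4}$. Section V collects truth-preserving constructions, which Section VI uses to prove the transfer theorem. Sections VII and VIII treat $\mathsf{S4}$ and the perfect core. Section IX compares the results with earlier work.

## II. Derivative algebras

A *derivative algebra* [8] is a Boolean algebra $A$ with an operator $d$ such that
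$$d0=0,\qquad d(a\vee b)=da\vee db,\qquad dda\le a\vee da.$$
We call it simply an *algebra*. A *derivative space* is a set with such an operator on its powerset. Weakly transitive frames are derivative spaces. So are topological spaces, under either reading of $\Diamond$.

A *logic* is a normal modal logic containing $\mathsf{wK4}$, and a *modal formula* is one without fixed points. We write $\langle*\rangle\varphi:=\varphi\vee\Diamond\varphi$ and $[*]\varphi:=\varphi\wedge\Box\varphi$. We shall use
$$\mathsf{GL}:=\mathsf{K4}+\big(\Diamond p\Rightarrow\Diamond(p\wedge\neg\Diamond p)\big),$$
$$\mathsf{wK4T_0}:=\mathsf{wK4}+\big(p\wedge\Diamond(q\wedge\Diamond p)\Rightarrow\Diamond p\vee\Diamond(q\wedge\Diamond q)\big).$$
The latter is the derivative logic of $T_0$ spaces [2], and is contained in $\mathsf{K4}$.

The operator $ca:=a\vee da$ satisfies the Kuratowski axioms. This gives *open*, *closed*, *dense*, *nowhere dense* and $\operatorname{int}$ their usual meanings. The *relativization* $A|b$ is the algebra $\{a:a\le b\}$ with operator $a\mapsto b\wedge da$. The following facts are proved as for spaces.

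- **(O1)** If $u$ is open, then $a\mapsto a\wedge u$ is a homomorphism onto $A|u$, and $cu\wedge\neg u$ is nowhere dense.
- **(O2)** If $u\le u'$ are open and $q$ is open in $A|(u'\wedge\neg u)$, then $u\vee q$ is open.
- **(O3)** The meet of a dense element and a dense open element is dense.

An element $a$ is *scattered* if there is no $e$ with $0\ne e\le a$ and $e\le de$. This depends only on $A|a$.

**Lemma II.1.** *Let $a$ be scattered.*

1. *$a\le c(a\wedge\neg da)$.*
2. *$A|a$ validates $\mathsf{GL}$.*
3. *If $A$ validates $\mathsf{wK4T_0}$ and $b$ is scattered, then $a\vee b$ is scattered.*

*Proof.* (1) Let $e=a\wedge\neg c(a\wedge\neg da)$. Then $e\le da$, so $e\le de$ by (O1). Hence $e=0$.

(2) Work in $A|a$. Given $b$, put $z=ddb\wedge\neg db$, so that $z\le b$. The element $dd(b\wedge\neg z)\le(b\wedge\neg z)\vee db$ is disjoint from $z$, so $z\le ddz$. Thus $z\vee dz\le d(z\vee dz)$, and $z=0$. This proves transitivity. With (1), it gives $db\le d(b\wedge\neg db)$.

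(3) Let $e\le a\vee b$ and $e\le de$. Shrinking $a$ and $b$, assume that they partition $e$. Put $p=a\wedge\neg da$ and $q=b\wedge\neg db$. By (1), $p\le db\le cq$, so $p\le dq$. Symmetrically, $q\le dp$. The axiom gives $p\le dp\vee d(q\wedge dq)$. Since $p\wedge dp=q\wedge dq=0$, we get $p=0$, and then $q=0$. By (1), $e=0$. ∎

**Lemma II.2.** *For any $a_1,\dots,a_k\in A$ there is a dense open $q$ such that all $a_j\wedge q$ lie in a finite subalgebra of $A|q$ with at most $2^{k+2}$ Boolean generators.*

*Proof.* Let $E$ consist of the elements $t\wedge dt$ and $t\wedge\neg dt$, where $t$ ranges over the atoms of the Boolean algebra generated by the $a_j$. The element
$$q=\bigwedge_{e\in E}(\operatorname{int}ce\vee\neg ce)$$
is dense and open. Passing to $A|q$ by (O1), we may assume that each $ce$ is clopen. Let $D$ be the Boolean algebra generated by all $e$ and $ce$ with $e\in E$.

Fix $t$, and put $e=t\wedge dt$ and $e'=t\wedge\neg dt$. We have $e'\wedge de'=0$, so $de'=ce'\wedge\neg e'\in D$. Also $e'\wedge ce=0$, so $de'\wedge ce=0$, because $ce$ is open. From $e\le de\vee de'$ we obtain $e\le de$, and thus $de=ce\in D$.

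Every element of $D$ is a join of elements $e\wedge o$, with $e\in E$ and $o\in D$ clopen. Since $d(e\wedge o)=de\wedge o$, the algebra $D$ is closed under $d$. ∎

**Definition II.3.** A *pruning* of $A$ is an algebra $A|\neg a$ with $a$ scattered and nowhere dense. A logic $\Lambda$ is *prunable* if every pruning of a $\Lambda$-algebra is a $\Lambda$-algebra.

Joins of prunable logics are clearly prunable.

**Example II.4 (extensions of $\mathsf{S4}$).** In an $\mathsf{S4}$-algebra, only $0$ is scattered. Hence every logic containing $\mathsf{S4}$ is prunable.

**Example II.5 (cofinal subframe logics).** These are the logics whose algebras are closed under relativization to dense elements, so they are prunable. They all have the FMP [3].

They include every Kripke complete logic $\Lambda$ whose frames are closed under cofinal subframes, and so all the logics of [1]. To see this, let $\alpha\in\Lambda$, let $p$ be fresh, and obtain $\alpha^p$ by replacing each $\Diamond$ with $\Diamond(p\wedge\cdot)$. The formula $p\wedge[*]\langle*\rangle p\Rightarrow\alpha^p$ is valid on $\Lambda$-frames, so it belongs to $\Lambda$. Hence dense relativizations of $\Lambda$-algebras validate $\alpha$.

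**Example II.6 (Euclidean spaces).** The derivative logic of $\mathbb R^n$, $n\ge2$, is $\mathsf{KD4G_1}$ [22]. It extends $\mathsf{K4}+\Diamond\top$ by
$$\Box([*]p\vee[*]\neg p)\Rightarrow\Box p\vee\Box\neg p.$$
This logic is prunable too. As $\mathsf{K4}+\Diamond\top$ is a cofinal subframe logic, only the displayed axiom needs checking. Write $\Box$ for $\neg d\neg$.

Let $a$ be scattered and nowhere dense, and let $b_0,b_1$ partition $\neg a$. The open elements $u_j=\operatorname{int}(b_j\vee a)$ are disjoint, so the axiom gives $\Box(u_0\vee u_1)=\Box u_0\vee\Box u_1$. Put
$$e=\operatorname{int}(u_0\vee u_1\vee a)\wedge\neg(u_0\vee u_1)\le a.$$
Then $e\wedge\neg de\le a\wedge(\Box u_0\vee\Box u_1)\le u_0\vee u_1$. So $e\le de$, and $e=0$. By transitivity,
$$\Box(u_0\vee u_1\vee a)=\Box(u_0\vee u_1)\le\Box(b_0\vee a)\vee\Box(b_1\vee a).$$
Meeting with $\neg a$ gives the axiom in $A|\neg a$.

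## III. Mu-calculus on derivative algebras: main results

**Syntax.** The language $\mathcal L_\mu$ is built from $\top$ and variables by $\neg$, $\wedge$, $\Diamond$ and $\nu x.\theta$, with $\theta$ positive in $x$. Bound variables may be renamed, and substitution avoids capture. A *natural sublanguage* $\mathcal L$ contains $\top$ and the variables, and is closed under $\neg$, $\wedge$, $\Diamond$, subformulas and substitution. The *tangle* of a finite set $\Gamma$ is
$$\Diamond^\infty\Gamma:=\nu x.\bigwedge_{\gamma\in\Gamma}\Diamond(x\wedge\gamma),$$
and the *perfect core* is $\Diamond^\infty\varphi:=\Diamond^\infty\{\varphi\}$.

**Axiomatic systems.** The axioms of $\mu\text{-}\Lambda^{\mathcal L}$ are the substitution instances of theorems of $\Lambda$ and the formulas $\nu x.\theta\Rightarrow\theta(\nu x.\theta)$. Its rules are modus ponens, necessitation and induction: from $\psi\Rightarrow\theta(\psi)$ infer $\psi\Rightarrow\nu x.\theta$. All formulas in a derivation must lie in $\mathcal L$. We omit the superscript when $\mathcal L=\mathcal L_\mu$. A *normal extension* of such a system is a set of $\mathcal L$-formulas that contains it and is closed under substitution and the three rules.

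**Semantics.** Under a valuation $v$ in $A$, the value $\|\nu x.\theta\|_v$ is the greatest $a$ with $a\le\|\theta\|_{v[x:=a]}$, if there is one. The other clauses are the usual ones. We say that $A$ *interprets* $\varphi$ if all subformulas of $\varphi$ have values under all valuations. Positive formulas then define monotone maps, and the values above are fixed points. Derivative spaces interpret all formulas, and $\mu\text{-}\Lambda$ is sound for $\Lambda$-spaces. A formula is *satisfiable* in $A$ if it can take a nonzero value.

**Lemma III.1.** *The Lindenbaum algebra of $\mu\text{-}\Lambda^{\mathcal L}$, or of a normal extension of it, interprets all $\mathcal L$-formulas. Among these, it validates exactly the theorems.*

*Proof.* By induction, the value of $\varphi(\bar x)$ at $\bar x:=[\bar\psi]$ is $[\varphi(\bar\psi)]$. In the $\nu$-step, the axiom and the induction rule say precisely that $[\nu y.\theta(y,\bar\psi)]$ is the greatest post-fixed point. Now use closure of the theorems under substitution. ∎

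**Lemma III.2.** *Let $k$ be the value of $\Diamond^\infty p$ at $p:=a$. Then $\neg k$ is open and $a\wedge\neg k$ is scattered. If $a$ is scattered, then $k=0$.*

*Proof.* From $k=d(k\wedge a)$ we get $dk\le k$ and $k\wedge a\le d(k\wedge a)$. These give the first and last claims. Any $e\le a$ with $e\le de$ is a post-fixed point, so $e\le k$. ∎

Our main result concerns a computable map $\varphi\mapsto\varphi^\flat$ from $\mathcal L_\mu$ to modal formulas. It is defined in Section VI and does not depend on $\Lambda$.

**Theorem III.3 (Transfer of Completeness, FMP and Decidability).** *Let $\Lambda$ be a prunable logic that is sound and complete for a class $\mathfrak C$ of derivative spaces. For every natural sublanguage $\mathcal L$ and every $\varphi\in\mathcal L$,*
$$\mu\text{-}\Lambda^{\mathcal L}\vdash\varphi\iff\varphi\text{ is valid on }\mathfrak C\iff\Lambda\vdash\varphi^\flat.$$
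*Thus $\mu\text{-}\Lambda^{\mathcal L}$ is sound and complete for $\mathfrak C$, and it is decidable if $\Lambda$ is.*

Examples II.4–II.6 give the following.

**Corollary III.4.** *Let $\mathcal L$ be a natural sublanguage.*

1. *For every cofinal subframe logic $\Lambda\supseteq\mathsf{wK4}$, the system $\mu\text{-}\Lambda^{\mathcal L}$ is sound and complete for finite $\Lambda$-frames.*
2. *If $\Lambda\supseteq\mathsf{S4}$ has the FMP, is Kripke complete, or is topologically complete, then $\mu\text{-}\Lambda^{\mathcal L}$ has the same property.*
3. *$\mu\text{-}\mathsf{KD4G}_1^{\mathcal L}$ is sound and complete for $\mathbb R^n$ with the Cantor derivative, for each $n\ge2$.*

Over $\mathsf{S4}$ we can say more, without assuming completeness.

**Theorem III.5.** *The map $\Lambda\mapsto\mu\text{-}\Lambda$ is an isomorphism from the lattice of normal extensions of $\mathsf{S4}$ onto that of $\mu\text{-}\mathsf{S4}$. It preserves and reflects decidability, as well as soundness and completeness for any given class of derivative spaces. In the closure semantics, $\varphi$ and $\varphi^\flat$ are valid on the same topological spaces.*

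Prunability cannot simply be dropped from Theorem III.3.

**Theorem III.6.**

1. *There is a logic $\Lambda\supseteq\mathsf{K4}$ with the FMP such that $\mu\text{-}\Lambda$ is not sound and complete for any class of derivative spaces.*
2. *There is a finitely axiomatizable logic $\Lambda\supseteq\mathsf{K4}$ with the FMP, hence decidable, such that $\mu\text{-}\Lambda$ is undecidable.*

Over $\mathsf{wK4T_0}$, the perfect core is the only obstruction.

**Theorem III.7.** *From $\varphi\in\mathcal L_\mu$ one can compute a modal formula $\varphi^\sharp$, with a distinguished variable $s$, such that the following holds for every logic $\Lambda\supseteq\mathsf{wK4T_0}$. The formulas $\varphi$ and $\Diamond^\infty s\vee\varphi^\sharp$ are valid on the same $\Lambda$-spaces, and one is provable in $\mu\text{-}\Lambda$ iff the other is.*

*Hence $\mu\text{-}\Lambda$ is complete for a class $\mathfrak C$ of $\Lambda$-spaces iff it proves every $\mathfrak C$-valid formula $\Diamond^\infty s\vee\alpha$ with $\alpha$ modal.*

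## IV. Failure of transfer above K4

This section is not needed for Theorem III.3. We use the Dawar–Otto theorem [7]: over finite transitive models, every $\mu$-formula is equivalent to one built from variables by Booleans, $\Diamond$ and tangles.

**Lemma IV.1.** *Let $\Lambda\supseteq\Theta$, where $\Theta$ is $\mathsf{S4}$ or $\mathsf{GL}$. Suppose that, for each $\Lambda$-consistent modal $\alpha$ and each finite nonempty set $\Gamma$ of modal formulas, there are modal $\alpha'$ and $\beta$ such that $\alpha'$ is $\Lambda$-consistent and*
$$\alpha'\Rightarrow\alpha\wedge[*](\Diamond^\infty\Gamma\Leftrightarrow\beta)$$
*is valid on finite $\Theta$-frames. Then $\mu\text{-}\Lambda$ is conservative over $\Lambda$.*

*Proof.* Suppose that $\alpha$ is $\Lambda$-consistent and $\mu\text{-}\Lambda\vdash\neg\alpha$. The derivation uses finitely many instances $\lambda_j(\bar\varphi)$ of formulas $\lambda_j\in\Lambda$.

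Replace each $\varphi_k$ by its Dawar–Otto equivalent. Remove the tangles from the inside out, each time applying the hypothesis to the latest $\alpha'$. We obtain a $\Lambda$-consistent modal $\alpha^*$ and modal $\varphi_k^*$ such that
$$\alpha^*\Rightarrow\alpha\wedge[*]\bigwedge_k(\varphi_k\Leftrightarrow\varphi_k^*)$$
is valid on finite $\Theta$-frames.

The modal formula $\alpha^*\wedge[*]\bigwedge_j\lambda_j(\bar\varphi^*)$ is $\Lambda$-consistent. By the FMP of $\Theta$, it holds at the root of a finite rooted $\Theta$-model. Every axiom used in the derivation is true throughout this model, and the three rules preserve that property. So the root satisfies both $\alpha$ and $\neg\alpha$, a contradiction. ∎

Over $\mathsf{GL}$ the hypothesis always holds, with $\alpha'=\alpha$ and $\beta=\bot$. This reflects the known eliminability of fixed points over $\mathsf{GL}$ [4].

The next lemma is a version of Zakharyaschev's method of inserting reflexive points [24, Part III]. We give a direct proof.

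**Lemma IV.2.** *For each logic $\Lambda_0\supseteq\mathsf{GL}$ there is a logic $\Lambda\supseteq\mathsf{K4}$ with the FMP such that $\Lambda+\mathsf{GL}=\Lambda_0$. It can be taken finitely axiomatizable if $\Lambda_0$ is.*

*Proof.* For modal $\alpha$, put
$$\pi_\alpha:=\bigwedge_{\Diamond\chi\in\operatorname{Sub}(\alpha)}[*]\big(\Diamond\chi\Rightarrow\Diamond(\chi\wedge\neg\Diamond\chi)\big).$$
Let $\Lambda$ extend $\mathsf{K4}$ by $\pi_\alpha\Rightarrow\alpha$ for each axiom $\alpha$ of $\Lambda_0$. Only the FMP needs proof.

Let $\beta$ have a nonzero value in a $\Lambda$-algebra $A$. Let $B_0$ be the Boolean algebra generated by the values of its subformulas. List as $g_1,\dots,g_m$ the values of those $\chi$ with $\Diamond\chi\in\operatorname{Sub}(\beta)$. Put $e=\bigvee_j(g_j\wedge\neg dg_j)$, and let $\rho_k\in B_0$ express that exactly $k$ of the $dg_j$ hold. By transitivity,
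$$d(e\wedge\rho_k)\le\bigvee_{l>k}\rho_l.$$

For $k=0,\dots,m$, let $B_{k+1}$ be the Boolean algebra generated by $B_k$ and all $da$ with $a\in B_k$, $a\le e\wedge\rho_k$. By the displayed inequality, neither this step nor a later one adds elements below $\rho_k$. So the finite Boolean algebra $B=B_{m+1}$ contains $dg$ for every $g$ in
$$G=\{g_1,\dots,g_m\}\cup\{a\in B:a\le e\}.$$

Define a frame $F$ on the atoms of $B$ by letting $t\to t'$ iff, for every $g\in G$, $t'\le cg$ implies $t\le dg$. Identify its powerset with $B$, and write $d_F$ for its operator. The relation is transitive, and $t\wedge dt'\ne0$ implies $t\to t'$. It follows that
$$da\le d_Fa\quad(a\in B),\qquad dg=d_Fg\quad(g\in G).$$
Hence $\beta$ is satisfiable in $F$. Note also that an irreflexive atom lies below $g\wedge\neg dg$ for some $g\in G$, and so below $e$.

It remains to check that $F$ validates each axiom $\pi_\alpha\Rightarrow\alpha$. Take a valuation in $F$, and regard it as a valuation in $A$ too. The element $u=\|\pi_\alpha\|^F$ is open in $F$, hence in $A$. For $\Diamond\chi\in\operatorname{Sub}(\alpha)$, put $a=\|\chi\|^F$ and $a'=a\wedge\neg d_Fa$. The atoms below $a'$ are irreflexive, so $a'\in G$. Therefore
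$$u\wedge d_Fa\le d_Fa'=da'\le d(a\wedge\neg da)\le da\le d_Fa.$$
By induction and (O1), the values in $F$ and in $A$ of each subformula of $\alpha$ agree on $u$. The same inequalities then give $u\le\|\pi_\alpha\|^A$. Thus $u\le\|\alpha\|^A$, and so $u\le\|\alpha\|^F$. ∎

**Proof of Theorem III.6.** For $\Lambda_0$ and $\Lambda$ as above, and modal $\alpha$, we claim that
$$\Lambda_0\vdash\alpha\iff\mu\text{-}\Lambda\vdash\Diamond^\infty\top\vee\alpha.\tag{1}$$
Let $A$ be the Lindenbaum algebra of $\mu\text{-}\Lambda$, and let $u=\|\neg\Diamond^\infty\top\|$. By Lemma III.2, $u$ is open and scattered. So $A|u$ validates $\Lambda+\mathsf{GL}$, which proves the forward implication. Conversely, $1$ is scattered in every $\mathsf{GL}$-algebra, so $\mu\text{-}\Lambda_0\vdash\neg\Diamond^\infty\top$. The right side of (1) therefore gives $\mu\text{-}\Lambda_0\vdash\alpha$, and Lemma IV.1 applies.

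For part 2, take an undecidable, finitely axiomatizable normal extension $\Lambda_0$ of $\mathsf{GL}$. Such a logic exists by Chagrov [5].

For part 1, take a normal extension $M$ of $\mathsf{Grz}$ that is not the logic of any class of topological spaces in the closure semantics [19]. By Kuznetsov and Muravitsky [18], every normal extension of $\mathsf{Grz}$ has the form $\{\alpha:\alpha^+\in\Lambda_0\}$ for a normal $\Lambda_0\supseteq\mathsf{GL}$, where $\alpha^+$ replaces $\Diamond$ by $\langle*\rangle$. Choose such a $\Lambda_0$ for $M$.

Suppose that $\mu\text{-}\Lambda$ is sound and complete for $\mathfrak C$. By (1), $\Lambda_0$ is the logic of the open subspaces $\|\neg\Diamond^\infty\top\|$ of members of $\mathfrak C$. Then $M$ is the logic of their induced topologies, a contradiction. ∎

## V. Truth-preserving constructions

Fix a formula $\varphi_0$ in negation normal form, with $\bot,\vee,\Box,\mu$ now primitive too. Assume that each bound variable has one binder and does not occur free. We call the free variables of $\varphi_0$ *parameters*. Complementation exchanges least and greatest fixed points, so an algebra interpreting $\varphi$ also interprets the normal forms of $\varphi$ and $\neg\varphi$.

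Let $\Sigma$ consist of the subformulas of $\Diamond\varphi_0$ and $\Diamond\top$, including all bound variables. Let $\mathcal M$ be the set of its members of the form $\Diamond\chi$ or $\Box\chi$. Below, $A$ is an algebra interpreting $\varphi_0$, and $\eta$ stands for $\mu$ or $\nu$.

**Labellings.** A *labelling* in an algebra $B$ is a map $\ell:\Sigma\to B$. Its restriction to the variables, bound ones included, is a valuation. We write $\ell\wedge b$ for its pointwise meet with $b$, a labelling in $B|b$. Its *witnesses* are
$$w_\ell(\Diamond\chi):=\ell(\chi),\qquad w_\ell(\Box\chi):=\neg\ell(\chi).$$

For $H\subseteq\mathcal M$, define *$H$-values* $\|\chi\|^H_v$ by the usual recursion, except that each $\Diamond\psi\in H$ gets value $1$ and each $\Box\psi\in H$ gets value $0$. When they exist for all $\chi\in\Sigma$ and all $v$, we say that $B$ *has $H$-values*. They are then monotone in the bound variables of $\varphi_0$.

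**Definition V.1.** A labelling $\ell$ in $B$ is:

- *$H$-correct* if $B$ has $H$-values, $\ell(\chi)=\|\chi\|^H_\ell$ for all $\chi\in\Sigma$, and $\ell(x)=\ell(\eta x.\theta)$ for all $\eta x.\theta\in\Sigma$;
- *correct* if it is $\varnothing$-correct;
- *correct on* an open $u$ if $\ell\wedge u$ is correct in $B|u$;
- *$H$-idle* if $w_\ell(\sigma)=0$ for all $\sigma\in\mathcal M\setminus H$.

Every valuation of the parameters in $A$ extends to a unique correct labelling: determine the bound variables from the outermost binder inwards.

**Lemma V.2 (Locality).** *If $u$ is open, then $A|u$ interprets $\varphi_0$, and $\|\chi\|_{v\wedge u}=\|\chi\|_v\wedge u$ for all $\chi\in\Sigma$.*

*Proof.* We use induction on $\chi$. By (O1), only binders need attention. Let $f$ and $f_u$ be the maps defined by the body in $A$ and $A|u$, so that $f(a)\wedge u=f_u(a\wedge u)$. Let $g$ be the relevant fixed point of $f$. Then $g\wedge u$ is fixed by $f_u$.

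For $\nu$, if $a\le f_u(a)$ then $a\le f(a)$, so $a\le g\wedge u$. For $\mu$, if $f_u(a)\le a$ then $f(a\vee\neg u)\le a\vee\neg u$, so $g\wedge u\le a$. ∎

Consequently, $\ell$ is correct on $u$ iff it agrees on $u$ with the correct labelling that has the same parameters.

**Lemma V.3.** *Let $h:D\to B$ be a homomorphism, where $D$ is finite and $B$ has $H$-values. If $\lambda$ is $H$-correct in $D$, then $h\lambda$ is $H$-correct in $B$. The converse holds if $h$ is injective.*

*Proof.* By induction on formulas, $h$ preserves $H$-values. For binders, iteration from $0$ or $1$ stabilizes in $D$ after finitely many steps. Its image is the corresponding iteration in $B$. ∎

**Horizons.** Let $u$ be open and $b\wedge u=0$. Given $\ell$, we say that $b$ *has horizon $H$ over $u$* if, for every $\sigma\in\mathcal M$,
$$b\wedge d(u\wedge w_\ell(\sigma))=\begin{cases}b&\text{if }\sigma\in H,\\0&\text{otherwise.}\end{cases}\tag{2}$$
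Since $b\wedge u=0$, we may replace $d$ by $c$ in (2).

**Lemma V.4 (Splitting Lemma).** *Let $u\le u'$ be open, and put $b=u'\wedge\neg u$. Suppose that $\ell$ is correct on $u$ and that $b$ has horizon $H$ over $u$. Then $A|b$ has $H$-values, and $\ell$ is correct on $u'$ iff $\ell\wedge b$ is $H$-correct.*

*Proof.* By Locality, assume $u'=1$. Call a valuation $v$ *admissible* if $v\wedge u$ and $\ell\wedge u$ agree on all variables of $\Sigma$. For such $v$, Locality gives $\|\chi\|_v\wedge u=\ell(\chi)\wedge u$. We show by induction that, for all admissible $v$,
$$\|\chi\|^H_{v\wedge b}\text{ exists in }A|b\text{ and equals }\|\chi\|_v\wedge b.\tag{3}$$
This suffices, because $\ell$ is admissible and every valuation in $A|b$ has the form $v\wedge b$.

The Boolean cases are immediate. For $\Diamond\chi$, we have
$$b\wedge d\|\chi\|_v=\big(b\wedge d(u\wedge\ell(\chi))\big)\vee\big(b\wedge d(b\wedge\|\chi\|_v)\big),$$
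so (3) follows from (2). The case $\Box\chi$ is dual.

For $\eta x.\theta$, let $g$ be its value under $v$. Put $e=g\wedge u$, which equals $\ell(x)\wedge u$. Let $f$ be the map defined by $\theta$ in $A$, and $f'$ the map defined by its $H$-values in $A|b$. For $a\le b$, the valuation $v[x:=e\vee a]$ is admissible. The induction hypothesis gives $f(e\vee a)\wedge b=f'(a)$, and Locality gives $f(e\vee a)\wedge u=f(g)\wedge u=e$. Thus
$$f(e\vee a)=e\vee f'(a).$$
So $a$ is a pre- or post-fixed point of $f'$ iff $e\vee a$ is one of $f$. As $g=e\vee(g\wedge b)$, the required fixed point of $f'$ is $g\wedge b$. ∎

A nonzero element $e$ has *type* $t:\Sigma\to\{0,1\}$ under $\ell$ if $\ell(\chi)\wedge e$ equals $e$ when $t(\chi)=1$, and $0$ otherwise. A type can be read as a labelling in any algebra. The next lemma is what allows us to change valuations.

**Lemma V.5 (Idle Lemma).** *Let $\ell$ be $H$-correct and $H$-idle in $B$, and let $e\neq0$ have type $t$. Let $B'$ have $H$-values. If $e\le de$, or if the operator of $B'$ is constantly $0$, then $t$ is $H$-correct and $H$-idle in $B'$.*

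*Proof.* Assume that $B'$ is nontrivial, and omit the superscript $H$. Idleness and the equations $t(x)=t(\eta x.\theta)$ are inherited from $\ell$. Define $g:B\to B'$ by $g(a)=1$ if $a\wedge e\ne0$, and $g(a)=0$ otherwise.

Consider valuations $v$ in $B$ and $v'$ in $B'$ such that:

- on parameters, $v=\ell$ and $v'=t$;
- on bound variables, $v\le\ell$ and $gv\le v'$.

By monotonicity, $\|\chi\|_v\le\ell(\chi)$. We prove by induction that, for all such pairs,
$$g\|\chi\|_v\le\|\chi\|_{v'}.\tag{4}$$
Constants, literals, bound variables, $\wedge$, $\vee$ and members of $H$ are immediate.

*Case $\Diamond\chi\notin H$.* By idleness, $\|\Diamond\chi\|_v\le d\ell(\chi)=0$.

*Case $\Box\chi\notin H$.* If the operator of $B'$ is $0$, the right side is $1$. Otherwise $e\le de$. Then, if $e$ meets $\|\Box\chi\|_v$, it meets $\|\chi\|_v$. In that case $\|\chi\|_{v'}=1$, and so $\|\Box\chi\|_{v'}=1$.

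*Case $\eta x.\theta$.* Let $f,f'$ be the maps defined by $\theta$ in $B,B'$, and let $a,a'$ be their relevant fixed points. We have $a\le\ell(x)$. So the induction hypothesis gives $gf(y)\le f'(y')$ whenever $y\le a$ and $g(y)\le y'$.

For $\nu$, we get $g(a)=gf(a)\le f'(g(a))$, whence $g(a)\le a'$.

For $\mu$, we may assume $a'\ne1$. Put $y=a\wedge\neg e$. Then $gf(y)\le f'(a')=a'$, so $gf(y)=0$, that is, $f(y)\le\neg e$. Also $f(y)\le f(a)=a$. Hence $f(y)\le y$, so $a\le y$ and $g(a)=0$.

This proves (4). Taking $v=\ell$ and $v'=t$ gives $t(\chi)\le\|\chi\|_t$.

For the reverse inequality, exchange $\top/\bot$, $\wedge/\vee$, $\Diamond/\Box$ and $\mu/\nu$ throughout $\Sigma$ and $H$, and complement the labelling. The witnesses do not change, and the hypotheses persist. The same argument gives $\neg t(\chi)\le\neg\|\chi\|_t$. ∎

## VI. Proof of the main transfer result

**Plan of the proof.** We cut a labelled algebra into boundedly many blocks, each with a horizon. On every block, the labelling either lies in a small finite subalgebra or is idle. An idle block is then given a constant label or pruned away. The outcome can be described by a modal formula, and that description guarantees the correctness of the labelling.

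**Lemma VI.1 (Decomposition Lemma).** *For every labelling $\ell$ in $A$, there are open elements $0=u_0\le\dots\le u_n=1$, with $n\le2^{|\Sigma|+1}$, and sets $H_i\subseteq\mathcal M$, such that each block $b_i=u_i\wedge\neg u_{i-1}$ has horizon $H_i$ over $u_{i-1}$ and satisfies one of the following:*

1. *$\ell\wedge b_i$ is $H_i$-idle;*
2. *$\ell\wedge b_i$ lies in a subalgebra of $A|b_i$ with at most $2^{|\Sigma|+2}$ Boolean generators.*

*Proof.* Write $w_\sigma$ for $w_\ell(\sigma)$. For open $u$ and $K\subseteq\mathcal M$, put
$$y(u,K)=\neg u\wedge\bigwedge_{\sigma\in K}d(u\wedge w_\sigma)\wedge\bigwedge_{\sigma\notin K}\neg d(u\wedge w_\sigma).$$
As $K$ varies, these elements partition $\neg u$. Moreover,
$$u\le u'\text{ and }y(u,K)\wedge y(u',K')\ne0\quad\text{imply}\quad K\subseteq K'.\tag{5}$$

List the subsets of $\mathcal M$ in an order extending inclusion. Starting from $u=0$, we process each in turn, adding two blocks to $u$. We maintain that $y(u,K')=0$ for every processed $K'$. At the end, therefore, $u=1$.

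Let $K$ be the next set, and put $y=y(u,K)$. All proper subsets of $K$ have been processed, so
$$u\vee y=u\vee\bigwedge_{\sigma\notin K}\neg c(u\wedge w_\sigma).$$
This element is open. Put
$$z=y\wedge\bigvee_{\sigma\notin K}w_\sigma,\qquad y'=y\wedge cz,\qquad u'=(u\vee y)\wedge\neg cz.$$
Then $u'$ is open and $u\le u'$. The first new block, $y\wedge\neg cz$, has horizon $K$ over $u$. It is disjoint from $z$, so the labelling on it is $K$-idle.

Apply Lemma II.2 to the values of $\ell\wedge y'$ in $A|y'$, obtaining $q$. This is the second new block. By (O2), $u''=u'\vee q$ is open. For $\sigma\notin K$ we have $u'\wedge w_\sigma=u\wedge w_\sigma$, so $q$ has horizon $K$ over $u'$.

It remains to check the invariant. By (5), $y(u'',K')=0$ for all earlier $K'$, and $y(u'',K)\le y'\wedge\neg q$. Now $z$ is dense in $A|y'$, and so is $z\wedge q$, by (O3). Hence
$$y'\wedge\neg q\le d(z\wedge q)\le\bigvee_{\sigma\notin K}d(u''\wedge w_\sigma).$$
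The last element is disjoint from $y(u'',K)$, so $y(u'',K)=0$. ∎

**Definition VI.2.** A *pattern* is a sequence $(H_i,D_i,\lambda_i)_{1\le i\le n}$, with $n\le2^{|\Sigma|+1}$, in which $\lambda_i$ is an $H_i$-correct labelling in a finite algebra $D_i$. Each index is assigned one of three kinds:

- *finite*: $D_i$ has at most $2^{|\Sigma|+2}$ Boolean generators, and may be trivial;
- *free*: $D_i=\{0,1\}$ with $d1=1$, and $\lambda_i$ is $H_i$-idle;
- *thin*: $D_i=\{0,1\}$ with $d1=0$, and $\lambda_i$ is $H_i$-idle.

A *realization* in $A$ consists of open elements $0=u_0\le\dots\le u_n=1$, with blocks $b_i=u_i\wedge\neg u_{i-1}$, and Boolean homomorphisms $h_i:D_i\to A|b_i$. Blocks may be zero. Its labelling is $\ell(\chi)=\bigvee_ih_i\lambda_i(\chi)$. We require that:

1. $h_i$ preserves the operator when $i$ is of finite kind;
2. each $b_i$ has horizon $H_i$ over $u_{i-1}$;
3. $\ell(\varphi_0)\ne0$.

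The *residue* of a realization is the join of its thin blocks.

Up to isomorphism there are finitely many patterns, and they can be listed effectively from $\varphi_0$.

**Lemma VI.3 (Truth Lemma).** *If a realization in $A$ has scattered residue, then its labelling $\ell$ is correct. In particular, $\varphi_0$ is satisfiable in $A$.*

*Proof.* We show by induction that $\ell$ is correct on $u_i$. Suppose it is correct on $u_{i-1}$. By Splitting, $A|b_i$ has $H_i$-values. If $i$ is finite, then $\ell\wedge b_i$ is $H_i$-correct by Lemma V.3. If $i$ is free, the same holds by the Idle Lemma, with $B=D_i$ and $e=1$. In both cases, Splitting completes the step.

Let $i$ be thin, so that $b_i$ is scattered. Let $\ell^*$ be the correct labelling with the same parameters as $\ell$. Writing $\triangle$ for symmetric difference, put
$$e=b_i\wedge\bigvee_{\chi\in\Sigma}\big(\ell(\chi)\mathbin\triangle\ell^*(\chi)\big),\qquad e_0=e\wedge\neg de.$$
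We must show that $e=0$.

The element $u=u_i\wedge\neg ce$ is open and contains $u_{i-1}$. The two labellings agree on it, so $\ell$ is correct on $u$. By Lemma II.1(2), $A|b_i$ validates $\mathsf{K4}$, so $b_i\wedge\neg de$ is open in $A|b_i$. By (O2),
$$u\vee e_0=u_{i-1}\vee(b_i\wedge\neg de)$$
is open.

For $\sigma\notin H_i$, idleness gives $u\wedge w_\ell(\sigma)=u_{i-1}\wedge w_\ell(\sigma)$. Hence $e_0$ has horizon $H_i$ over $u$. The operator of $A|e_0$ is $0$, so the Boolean homomorphism $D_i\to A|e_0$ preserves the operator. By Lemmas V.3 and V.4, $\ell$ is correct on $u\vee e_0$.

Thus $\ell$ and $\ell^*$ agree on $e_0$, which forces $e_0=0$. So $e\le de$, and $e=0$ because $b_i$ is scattered. ∎

**Lemma VI.4 (Realization Lemma).** *If $\varphi_0$ is satisfiable in $A$, then some pattern has a realization in $A$ whose residue $r$ is a finite join of scattered elements. Moreover, $A|\neg r$ is obtained from $A$ by finitely many prunings, and it realizes the same pattern with residue $0$.*

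*Proof.* Take a correct labelling $\ell$ with $\ell(\varphi_0)\ne0$, and apply Lemma VI.1. By Locality and Splitting, each $\ell\wedge b_i$ is $H_i$-correct.

If alternative 2 of that lemma holds for $i$, as it does when $b_i=0$, declare $i$ finite. Let $D_i$ be the given subalgebra, $h_i$ the inclusion, and $\lambda_i=\ell\wedge b_i$. By Lemma V.3, $\lambda_i$ is $H_i$-correct.

Otherwise $b_i\ne0$ and $\ell\wedge b_i$ is $H_i$-idle. Partition $b_i$ into finitely many nonzero *pieces*, each having a type.

- If some piece is not scattered, declare $i$ free, and let $\lambda_i$ be the type of that piece.
- If all pieces are scattered, declare $i$ thin, and let $\lambda_i$ be the type of any piece.

In the first case, the piece contains some $e\ne0$ with $e\le de$. So in both cases the Idle Lemma shows that $\lambda_i$ is $H_i$-correct and $H_i$-idle in the prescribed $D_i$. Let $h_i$ be the unique Boolean homomorphism.

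We now have a pattern and a new labelling $\ell'=\bigvee_ih_i\lambda_i$. Let $f$ be the join of the blocks of finite kind, so that $\ell\wedge f=\ell'\wedge f$.

**Claim.** *For $\sigma\in\mathcal M$, put $w=w_\ell(\sigma)$ and $w'=w_{\ell'}(\sigma)$. Then, for each $i$,*
$$c(u_i\wedge w)=c(u_i\wedge f\wedge w)=c(u_i\wedge w').\tag{6}$$

It suffices to prove $u_i\wedge(w\vee w')\le c(u_i\wedge f\wedge w)$. By induction, only the part below $b_i$ needs checking. This is trivial if $i$ is finite, so suppose it is not. If $\sigma\notin H_i$, both $w$ and $w'$ vanish on $b_i$. If $\sigma\in H_i$, then
$$b_i\le c(u_{i-1}\wedge w)=c(u_{i-1}\wedge f\wedge w).$$
This proves the Claim.

By (6), the horizons are the same for $\ell'$ as for $\ell$. Taking $\sigma=\Diamond\varphi_0$ and $i=n$ gives $f\wedge\ell'(\varphi_0)\ne0$. So we have a realization in $A$. Its residue $r$ is the join of the pieces of thin blocks, all of which are scattered.

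In $A|\neg r$, use the open elements $u_i\wedge\neg r$. The thin blocks become zero, and the others are unchanged. Since $f\le\neg r$, the element $u_i\wedge\neg r\wedge w'$ also has the closure in (6). So the horizon conditions persist, as does condition 3. This is a realization with residue $0$.

Finally, remove the pieces of thin blocks one at a time. Let $A|m$ be the current algebra, so that $f\le m$, and let $a\le b_i$ be the next piece. It is scattered in $A|m$. We have $\Diamond\top\in H_i$, because $w_\ell(\Diamond\top)=1$ and $b_i$ is nonzero and idle. By (2) and (6),
$$a\le c(u_{i-1}\wedge f)\le c(u_{i-1}\wedge m).$$
The element $u_{i-1}\wedge m$ is open in $A|m$ and disjoint from $a$. By (O1), $a$ is nowhere dense in $A|m$, so removing it is a pruning. ∎

**The translation.** Fix a variable $s$. For a pattern $\Pi$, take a further variable for each pair $(i,a)$ with $a\in D_i$, standing for $h_i(a)$. Then $b_i=h_i(1)$, $u_i=\bigvee_{j\le i}b_j$ and $\ell(\chi)$ are Boolean terms in these variables.

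The following conditions form a finite set of equations between modal terms:

- the $b_i$ partition $1$, and the $u_i$ are open;
- the $h_i$ are Boolean homomorphisms into $A|b_i$;
- conditions 1 and 2 of Definition VI.2 hold;
- the residue lies below $s$.

Let $\varepsilon_\Pi$ be the conjunction of the corresponding biconditionals, and let $\tau_\Pi$ be the term for $\ell(\varphi_0)$. Given $\varphi\in\mathcal L_\mu$, take $\varphi_0$ to be the normal form of $\neg\varphi$, and define
$$\varphi^\sharp:=\bigwedge_\Pi\neg\big([*]\varepsilon_\Pi\wedge\tau_\Pi\big),\qquad\varphi^\flat:=\varphi^\sharp[s:=\bot].$$
Both formulas are modal and computable from $\varphi$.

**Proposition VI.5.** *Let $A$ interpret $\varphi$.*

1. *If $A$ validates $\varphi$, then $\|\varphi^\sharp\|_v=1$ whenever $v(s)$ is scattered. In particular, $A$ validates $\varphi^\flat$.*
2. *If $A$ refutes $\varphi$, then $\varphi^\flat$ is refuted in an algebra obtained from $A$ by finitely many prunings.*
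3. *If $A$ refutes $\varphi$ and validates $\mathsf{wK4T_0}$, then $\|\varphi^\sharp\|_v\ne1$ for some $v$ with $v(s)$ scattered.*

*Proof.* (1) Suppose that $[*]\varepsilon_\Pi\wedge\tau_\Pi$ has nonzero value under $v$, with $v(s)$ scattered. The element $u=\|[*]\varepsilon_\Pi\|_v$ is open. By (O1), $v\wedge u$ describes a realization of $\Pi$ in $A|u$ with scattered residue. By the Truth Lemma and Locality, $\varphi_0$ is satisfiable in $A|u$, and hence in $A$. So $A$ refutes $\varphi$.

(2) Use the realization with residue $0$ from Lemma VI.4.

(3) Use the realization in $A$ from that lemma, with $v(s)=r$. This element is scattered by Lemma II.1(3). ∎

**Proof of Theorem III.3.** If $\mu\text{-}\Lambda^{\mathcal L}\vdash\varphi$, then $\varphi$ is valid on $\mathfrak C$ by soundness.

If $\varphi$ is valid on $\mathfrak C$, then so is $\varphi^\flat$, by Proposition VI.5(1). Hence $\Lambda\vdash\varphi^\flat$.

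If $\mu\text{-}\Lambda^{\mathcal L}\nvdash\varphi$, then by Lemma III.1 some $\Lambda$-algebra interprets and refutes $\varphi$. By Proposition VI.5(2) and prunability, some $\Lambda$-algebra refutes $\varphi^\flat$. Hence $\Lambda\nvdash\varphi^\flat$. ∎

A countermodel for $\varphi^\flat$ yields one for $\varphi$ on the same space. So, for prunable $\Lambda$, a computable bound on the size of finite countermodels also transfers.

## VII. The lattice of logics above S4

**Lemma VII.1.** *For every logic $\Lambda\supseteq\mathsf{S4}$, the system $\mu\text{-}\Lambda$ is conservative over $\Lambda$.*

*Proof.* We verify the hypothesis of Lemma IV.1. Given $\alpha$ and $\Gamma$, let $\varphi_0$ be the normal form of $\alpha\wedge\bigwedge_{\gamma\in\Gamma}(\gamma\vee\top)$. This modal formula is interpreted and satisfiable in the Lindenbaum algebra $A$ of $\Lambda$.

Apply Lemma VI.4. The residue is $0$, since $A$ is an $\mathsf{S4}$-algebra, so the labelling of the realization is correct. We obtain a valuation with $\|\alpha\|\ne0$ under which, for each $i$, all $\|\gamma\|\wedge b_i$ lie in a finite subalgebra of $A|b_i$. For free $i$, this subalgebra is $\{0,b_i\}$.

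Give fresh variables $q_0,\dots,q_n$ the values $u_0,\dots,u_n$, and define
$$\xi_i^0:=q_i\wedge\neg q_{i-1},\qquad\xi_i^{k+1}:=\xi_i^0\wedge\bigwedge_{\gamma\in\Gamma}\Diamond(\xi_i^k\wedge\gamma).$$
For each $i$, the values of the $\xi_i^k$ decrease inside a finite algebra. So they all stabilize by some stage $N$. Put
$$\alpha':=\alpha\wedge[*]\Big(\neg q_0\wedge q_n\wedge\bigwedge_{i=1}^n\big((q_i\Rightarrow\Box q_i)\wedge(\xi_i^N\Rightarrow\xi_i^{N+1})\big)\Big),$$
and let $\beta:=\bigvee_i\Diamond\xi_i^N$. Then $\alpha'$ has nonzero value in $A$, so it is $\Lambda$-consistent.

Consider a finite $\mathsf{S4}$-model generated by a point satisfying $\alpha'$. Each $\|\xi_i^N\|$ is a post-fixed point of the map defining $\Diamond^\infty\Gamma$. The set $\|\Diamond^\infty\Gamma\|$ is closed, so it contains $\|\beta\|$.

Conversely, a point in $\|\Diamond^\infty\Gamma\|$ sees a cluster $C$ that is maximal within this set. This cluster meets every $\|\gamma\|$. Each $q_i$ is constant on $C$, so $C\subseteq\|\xi_i^0\|$ for some $i$. By induction, $C\subseteq\|\xi_i^k\|$ for all $k$. Hence the point satisfies $\beta$. ∎

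**Proof of Theorem III.5.** An $\mathsf{S4}$-algebra is its own only pruning. By Proposition VI.5, if it interprets $\varphi$, then it validates $\varphi$ iff it validates $\varphi^\flat$. This gives the assertion about topological spaces.

By Lemma III.1, it also gives
$$\varphi\in M\iff\varphi^\flat\in M$$
for every normal extension $M$ of $\mu\text{-}\mathsf{S4}$. Thus $M$ is determined by its modal fragment. By Lemma VII.1, the modal fragment of $\mu\text{-}\Lambda$ is $\Lambda$. So taking $\mu$-variants and taking modal fragments are mutually inverse monotone maps.

In particular, $\mu\text{-}\Lambda\vdash\varphi$ iff $\Lambda\vdash\varphi^\flat$, so decidability is preserved. Soundness and completeness for a class are preserved by Theorem III.3. These properties are reflected by conservativity. ∎

## VIII. The perfect core over $T_0$ spaces

**Proof of Theorem III.7.** Let $A$ be a $\mathsf{wK4T_0}$-algebra interpreting all formulas. We show that $A$ validates $\varphi$ iff it validates $\Diamond^\infty s\vee\varphi^\sharp$. The theorem follows by applying this to $\Lambda$-spaces and to the Lindenbaum algebra of $\mu\text{-}\Lambda$.

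Suppose that $A$ validates $\varphi$. Given $v$, let $k=\|\Diamond^\infty s\|_v$ and $v'=v[s:=v(s)\wedge\neg k]$. By Lemma III.2 and Proposition VI.5(1), $\|\varphi^\sharp\|_{v'}=1$. The two valuations agree on the open element $\neg k$. Hence $\neg k\le\|\varphi^\sharp\|_v$, as required.

Suppose that $A$ refutes $\varphi$. Proposition VI.5(3) gives a valuation refuting $\varphi^\sharp$ under which $s$ is scattered. By Lemma III.2, $\Diamond^\infty s$ then has value $0$, so the disjunction is refuted. ∎

## IX. Conclusion and comparison with other work

For prunable logics, each modal completeness theorem now yields one for every natural fragment of the $\mu$-calculus. Theorem III.3 contains the relational completeness theorems of [1]. Together with the known modal results, it also contains their theorems for arbitrary, $T_0$ and $T_D$ spaces. In the closure semantics, Theorem III.5 settles the question for all base logics: $\mu\text{-}\Lambda$ axiomatizes a class of spaces exactly when $\Lambda$ does. The completeness of $\mu\text{-}\mathsf{S4}$ for each dense-in-itself metric space [13] is an instance. The tangle counterpart of Corollary III.4(3) is also in [13].

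The proof owes several ideas to earlier work. The blocks of finite kind play the role of Fine's maximal points [12] and of the final model of [1]. Changing a valuation outside a selected subframe is central to Zakharyaschev's canonical formulas [24], and relativization of $\mathsf{wK4}$-algebras comes from [3]. Lemmas V.4 and V.5 are algebraic relatives of the cluster evaluation theorem that Fernández-Duque and Papafilippou prove for finite models [11, Theorem 2]. What is added here is that the change of valuation can be made in any algebra interpreting the formula, and that a modal formula then certifies all its fixed points.

The expressivity results in [7], [11] and [21] keep the valuation fixed, and in that setting fixed points cannot be eliminated over $\mathsf{S4}$. Our translation concerns validity. Fernández-Duque and Gougeon [10] found classes of spaces that are $\mu$-definable but not modally definable in the derivative semantics, and proved completeness for them. Theorem III.5 shows that no such classes exist in the closure semantics. Theorem III.7 shows that, among $T_0$ spaces, one perfect core per axiom always suffices.

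Outside weak transitivity, Kikot, Shapirovsky and Zolin [15] use filtration to transfer completeness to logics with transitive closure. Kudinov and Shapirovsky [17] prove the FMP for pretransitive relatives of $\mathsf{wK4}$ without fixed points.

Three questions remain. Our translation enumerates all patterns, and we do not know whether a polynomial-time one exists. We do not know whether $\mu\text{-}\Lambda$ is conservative over every incomplete prunable logic. Finally, we have not treated the universal modality, which is needed for the problem on connected spaces raised in [1].
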